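# A counting proof of convergence for proportioning with second-order information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Šantin, Jarošová, Havlena and Dostál for their algorithm PSOI, which minimizes a quadratic function with a positive-definite Hessian $\mathbf H$ over a box. The proof counts steps and takes no limits. It rests on the observation that a short proportioning step cannot be followed by an expansion step. It also gives a stronger conclusion: in exact arithmetic and with the exact stopping test, PSOI reaches the solution in finitely many steps. This holds for every feasible starting point, every proportioning parameter $\Gamma>0$ and every step length $\alpha\in(0,2\|\mathbf H\|^{-1})$, with no nondegeneracy assumption.

**Keywords:** quadratic programming; active-set strategy; proportioning; finite termination

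**AMS Subject Classification:** 90C20; 65K05

## 1. Introduction

Our subject is the problem

$$
\min_{z\in\Omega} q(z),\qquad q(z)=\tfrac12 z^T\mathbf Hz+h^Tz,\qquad \Omega=\{z\in\mathbb R^n:\underline z\le z\le\bar z\},\tag{1}
$$

where $\mathbf H$ is symmetric positive definite and $\underline z_i<\bar z_i$ for all $i$. (A variable with equal bounds is a constant, and we regard it as eliminated.) The unique solution is denoted by $z^*$. A model predictive controller with bounded inputs has to solve such a problem at every sampling instant.

Classical active-set methods release constraints only at the minimizer of the current face. They terminate because the cost decreases and there are finitely many such minimizers; see Polyak [8] and [7, Chapter 16].

Proportioning methods, due to Friedlander and Martínez [6] and Dostál [4], may leave a face before reaching its minimizer, so this count is no longer enough. Finite termination on degenerate problems is nevertheless known for several of them [3–6]. In the degenerate case, the results of Dostál [4] and of Dostál and Schöberl [5] require the proportioning parameter to exceed a threshold of the order of the square root of the condition number of $\mathbf H$.

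The algorithm PSOI (proportioning with second-order information) of Šantin, Jarošová, Havlena and Dostál [10] combines proportioning with the exact solution of the face problems. Their main theorem [10, Theorem 6.2] states that its iterates converge to $z^*$ for all $z^0\in\Omega$, $\Gamma>0$ and $\alpha\in(0,2\|\mathbf H\|^{-1})$. Their proof uses compactness to obtain a cluster point of the proportioning iterates. It shows in turn that the truncated chopped gradient, the chopped gradient and the free gradient tend to zero along a subsequence. It then passes to the limit in the projected gradient, and finally returns to the whole sequence. The passage to the limit needs a further fact, since the projected gradient is discontinuous: its norm is lower semicontinuous [2, Lemma 3.3]. Šantin's dissertation [9] gives convergence proofs for three solvers of this family. We have seen only its abstract, so our comparison is with [10].

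We replace this limiting argument by a count. Under the same hypotheses, and in exact arithmetic, the count shows that $z^*$ is reached in finitely many steps. The key observation is that a short proportioning step ends on a face whose minimizer is feasible, which prevents the active set from oscillating.

The other ingredients are known. The count of face minimizers is the classical one. Our descent inequality is the usual estimate for projected steps (cf. [1]) and is equivalent to [10, Lemma 6.1]; we derive it in two lines. Positive gaps arising from the finiteness of the set of faces are also a familiar tool. For instance, Xiao, Zhang and Zhong [11, Section 4.4] use the gap between the solution set and the faces that miss it to deduce finite termination from convergence. We use the gap between $\Omega$ and the infeasible face minimizers, and need no prior convergence result.

Section 2 collects the notation and the elementary facts about faces, and Section 3 recalls the algorithm. The proof is in Section 4, and Section 5 concludes.

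## 2. Basic ingredients

We use the Euclidean norm and the induced matrix norm. The smallest eigenvalue of $\mathbf H$ is $\lambda>0$, and the gradient of $q$ is $g=g(z)=\mathbf Hz+h$. The projection $\mathcal P_\Omega$ clips each coordinate to its bounds.

### 2.1 *Free and chopped gradients*

For $z\in\Omega$, the *active set* $\mathcal A(z)$ consists of the indices $i$ with $z_i\in\{\underline z_i,\bar z_i\}$. Its complement is the *free set* $\mathcal F(z)$. The *free gradient* $\varphi$ and the *chopped gradient* $\beta$ are given by

$$
\varphi_i=\begin{cases}g_i& \text{if } i\in\mathcal F(z),\\ 0&\text{if } i\in\mathcal A(z),\end{cases}
\qquad
\beta_i=\begin{cases}\min\{g_i,0\}&\text{if } z_i=\underline z_i,\\ \max\{g_i,0\}&\text{if } z_i=\bar z_i,\\ 0&\text{if } i\in\mathcal F(z).\end{cases}
$$

Their sum $\nu=\varphi+\beta$ is the *projected gradient*. If $\nu(z)=0$, then $g(z)^T(x-z)\ge0$ for all $x\in\Omega$, so $z=z^*$ by convexity.

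### 2.2 *Face minimizers*

The *face* of $z\in\Omega$ is the affine set $\{x\in\mathbb R^n: x_i=z_i\text{ for } i\in\mathcal A(z)\}$. There are at most $3^n$ faces. On each of them $q$ has a unique minimizer, the *face minimizer*, which may lie outside $\Omega$.

Let $x$ be any point of a face with free set $\mathcal F$ and minimizer $y$. Since $x-y$ vanishes outside $\mathcal F$ and $g(y)$ vanishes on $\mathcal F$, we have $\lambda\|x-y\|^2\le(x-y)^T\mathbf H(x-y)=(x-y)_{\mathcal F}^Tg_{\mathcal F}(x)$. Hence

$$
\|x-y\|\le\lambda^{-1}\|g_{\mathcal F}(x)\|.\tag{2}
$$

### 2.3 *Projected line search*

Let $z\in\Omega$ satisfy $\varphi(z)\neq0$, and let $y$ be the minimizer of its face. Then $y\ne z$, and $q$ strictly decreases along the segment from $z$ to $y$.

If $y\notin\Omega$, the *projected line search* returns the first local minimizer of $q$ along the path $\mathcal P_\Omega(z+t(y-z))$, $t\ge0$. The path follows the segment until a free variable reaches a bound, so the search goes at least that far. A variable that is at a bound stays there on the rest of the path. Thus the search lowers $q$ and strictly enlarges the active set.

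## 3. Algorithm

The iteration of [10, Algorithm 1] can be written as follows.

> **Algorithm 1 (PSOI).** Given $z^0\in\Omega$, $\Gamma>0$ and $\alpha\in(0,2\|\mathbf H\|^{-1})$.
>
> For $k=0,1,\dots$, stop if $\nu(z^k)=0$. Otherwise let $y$ be the minimizer of the face of $z^k$, and take one of three steps.
>
> - *Full step.* If $\|\beta(z^k)\|\le\Gamma\|\varphi(z^k)\|$ and $y\in\Omega$, set $z^{k+1}=y$.
> - *Expansion step.* If $\|\beta(z^k)\|\le\Gamma\|\varphi(z^k)\|$ and $y\notin\Omega$, obtain $z^{k+1}$ by the projected line search.
> - *Proportioning step.* If $\|\beta(z^k)\|>\Gamma\|\varphi(z^k)\|$, set $z^{k+1}=\mathcal P_\Omega(z^k-\alpha\beta(z^k))$.

In the first two cases $\varphi(z^k)\ne0$, so both steps strictly lower $q$ by Section 2.3.

In the notation of [10], $y=z^k-p^k$, and the test $\alpha_f<1$ means $y\notin\Omega$. We omit the updates of gradients and Cholesky factors, which do not affect the iterates in exact arithmetic. The practical stopping test $\|\nu(z^k)\|<\varepsilon$ only truncates the sequence above. If the iteration is continued from a point with $\nu=0$, it stays at that point.

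## 4. Convergence

All that we need to know about the proportioning step is contained in one lemma.

**Lemma 4.1.** *There are constants $\mu,\eta>0$ such that every proportioning step $z\mapsto z^+=z-s$ of Algorithm 1 has the following properties.*

(i) *$q(z)-q(z^+)\ge\mu\|s\|^2$.*

(ii) *If $\|s\|<\eta$, then $\mathcal A(z^+)\subsetneq\mathcal A(z)$, and the minimizer of the face of $z^+$ belongs to $\Omega$.*

*Proof.* (i) Each $s_i$ lies between $0$ and $\alpha g_i(z)$, so $g(z)^Ts\ge\|s\|^2/\alpha$. With $\mu=1/\alpha-\|\mathbf H\|/2>0$, we get

$$
q(z)-q(z^+)=g(z)^Ts-\tfrac12s^T\mathbf Hs\ge\mu\|s\|^2 .
$$

(ii) There are finitely many face minimizers, so we can choose $\delta>0$ such that those outside $\Omega$ are at distance at least $\delta$ from $\Omega$. Choose $\eta>0$ with

$$
\eta\le\min_i(\bar z_i-\underline z_i)\qquad\text{and}\qquad(1+\Gamma^{-1})\,\eta\le\alpha\lambda\delta .
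$$

A variable with $\beta_i(z)\ne0$ moves from one bound towards the other, and does not reach it because $\|s\|<\eta$. Hence $s=\alpha\beta(z)$, and the new free set $\mathcal F=\mathcal F(z^+)$ consists of $\mathcal F(z)$ and the indices with $\beta_i(z)\neq0$. Since $\beta(z)\ne0$, the active set strictly shrinks.

It follows that the *old* point $z$ lies on the *new* face, and that $g_{\mathcal F}(z)=\nu_{\mathcal F}(z)$. By (2) and $\Gamma\|\varphi(z)\|<\|\beta(z)\|$, the minimizer $y$ of the new face satisfies

$$
\|z-y\|\le\frac{\|\nu(z)\|}{\lambda}\le\frac{(1+\Gamma^{-1})\|s\|}{\alpha\lambda}<\delta .
$$

As $z\in\Omega$, the choice of $\delta$ gives $y\in\Omega$. ∎

Call a proportioning step *short* if $\|s\|<\eta$, and *long* otherwise. The theorem now follows by counting.

**Theorem 4.2.** *Let $z^0\in\Omega$, $\Gamma>0$ and $\alpha\in(0,2\|\mathbf H\|^{-1})$. Then Algorithm 1, applied to (1) in exact arithmetic, stops at $z^*$ after finitely many steps. In particular, its iterates converge to $z^*$.*

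*Proof.* No step increases $q$. Each full step strictly lowers $q$ and ends at a face minimizer, so there are at most $3^n$ full steps. Each long step lowers $q$ by at least $\mu\eta^2$, and $q$ is bounded below, so there are finitely many long steps.

From some point on, therefore, only expansion steps and short steps occur. By Lemma 4.1(ii), an expansion step cannot follow a short step. The rest of the run thus consists of expansion steps, each enlarging the active set, and then short steps, each shrinking it. There are at most $n$ of each. So the algorithm stops, and it does so at a point with $\nu=0$, which is $z^*$. ∎

*Remark 1.* The count is explicit. There are at most

$$
M=3^n+\frac{q(z^0)-q(z^*)}{\mu\eta^2}
$$

full and long steps, and any stretch of the run without them has at most $2n$ steps. The total is at most $M+2n(M+1)$. This bound is exponential in $n$ and depends on $h$ through $\delta$, so it is not a practical real-time guarantee.

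*Remark 2.* The proof does not use the boundedness of $\Omega$, so some bounds may be infinite. It also allows the projected line search to be replaced by any rule that keeps the iterate feasible, does not increase $q$ and strictly enlarges the active set.

## 5. Conclusion

The convergence theorem of [10] follows from the classical count of face minimizers, a two-line descent inequality, and the fact that an expansion step cannot follow a short proportioning step. No cluster points, subsequences or semicontinuity properties are needed. Under the original hypotheses on $\mathbf H$, $z^0$, $\Gamma$ and $\alpha$, the argument shows that PSOI terminates finitely in exact arithmetic, whether or not the solution is degenerate.
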